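\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\Delta t}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\dx}{\,\mathrm{d}\boldsymbol{x}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tAA}{\widetilde{\mathbb{A}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of conditioning bounds for implicit Runge--Kutta
integration of diffusion equations with linear finite elements on
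anisotropic meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the condition number bounds of
Huang, Kamenski, and Lang for implicit Runge--Kutta (RK) integration of linear
diffusion equations. The setting is theirs: linear finite elements on an
arbitrary conforming simplicial mesh of a fixed bounded domain, Dirichlet
boundary conditions, and a time independent, uniformly positive definite
diffusion matrix. The difficult eigenvalue estimates all come from one weighted
inequality, which is proved in all dimensions at once by truncating a sine
series and averaging over the truncation level. No Sobolev or Poincar\'e
inequality, Green's function, or optimization of exponents is needed.

The proof covers the implicit Euler method with and without scaling, the
simultaneous solution of the RK stages (under a step size restriction if the
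symmetric part of the RK matrix has a negative eigenvalue), and the successive
solution (if the eigenvalues of the RK matrix have nonnegative real parts).
The bound for Jacobi scaling is proved with a factor $\Dt$ that is missing from
the original statement; an example shows that it is false without this factor.
In two dimensions, the logarithmic dependence on the smallest element is
improved to an average over all elements.
\end{abstract}

\noindent\emph{Keywords:} finite element method, anisotropic mesh, condition
number, implicit Runge--Kutta method, weighted inequality

\noindent\emph{MSC:} 65M60, 65M50, 65F35, 65F15

\section{Introduction}\label{sec:introduction}

Each step of an implicit time integrator requires the solution of a linear
system, and on an adaptive mesh the cost of solving it iteratively depends on
the sizes and shapes of the elements. We consider this dependence for implicit
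Runge--Kutta (RK) methods and the linear finite element (FE) discretization of
\begin{equation}\label{eq:IBVP}
\begin{cases}
 \partial_t u=\nabla\cdot(\D\nabla u), & \bx\in\Omega,\ t>0,\\
 u(\bx,t)=0, & \bx\in\partial\Omega,\ t>0,\\
 u(\bx,0)=u_0(\bx), & \bx\in\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\R^d$, $d\ge1$, is a fixed bounded polyhedral domain, and the
symmetric matrix $\D=\D(\bx)$ satisfies $d_{\min}I\le\D(\bx)\le d_{\max}I$ with
$d_{\min}>0$. Inequalities between symmetric matrices refer to their quadratic
forms.

The hard part of a condition number estimate for \eqref{eq:IBVP} is the lower
bound for the stiffness matrix, and it has been approached in two ways. Bank
and Scott~\cite{BS} use Sobolev's inequality on isotropic adaptive meshes.
Kamenski, Huang, and Xu~\cite{KHX} carry this method over to arbitrary meshes,
and Kamenski~\cite{Kam} obtains a refinement in terms of patch volumes. The
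argument in~\cite{KHX} treats $d=1$, $d=2$, and $d\ge3$ separately. For $d=2$
it needs the growth rate in $q$ of the constant of the embedding
$H^1_0\subset L^q$, followed by an optimization over $q$. The second approach is
due to Fried~\cite{Fri}, who introduces an eigenvalue problem with a
mesh-dependent density. Kamenski and Huang~\cite{KH} analyze this problem
through the positivity of its first eigenfunction and pointwise estimates for
Green's function. Their bounds also reflect the distance to the boundary, but
for $d\ge3$ they degenerate at the exponent reached in~\cite{KHX}.

Huang, Kamenski, and Lang~\cite{HKL} use the first approach to bound the
condition numbers of the implicit Euler and general implicit RK systems with no
assumption of mesh regularity. Their proof rests on nine preliminary lemmas,
six of them quoted from earlier papers, and it goes through the three-case
Sobolev argument a second time for Jacobi scaling.

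The aim of this note is a simpler proof of their results, namely Theorems
4.1--4.3, 5.1, and 5.2 of~\cite{HKL}. It has three steps.
\begin{enumerate}
\item A computation on one element compares the FE matrices with diagonal
 matrices. The geometry enters through the fact that the gradient of a
 barycentric coordinate has the reciprocal of a height as its length, so no
 reference element or Jacobian estimate is needed.
\item One weighted inequality gives the lower bound for the stiffness matrix,
 both without scaling and with Jacobi scaling. It follows from Parseval's
 identity and the Cauchy--Schwarz inequality. The three regimes $d=1$, $d=2$,
 and $d\ge3$ are the three growth rates of $\sum_{m\le n}m^{d-3}$.
\item The bilinear form of an RK system is bounded by those of two Euler-type
 matrices. This handles both solution strategies without the spectral theory
 of Kronecker products.
\end{enumerate}
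One statement of~\cite{HKL} has to be corrected. Its Theorem~4.3 omits a factor
$\Dt$ that the proof indicated there produces. We prove the bound with this
factor and disprove the version without it.

Several of the ideas used here are not new. Comparing matrices element by
element is classical~\cite{Fri,Wat,KHX}, and the use of a density comes
from~\cite{Fri,KH}. The weighted inequality is known as a statement: it is a
dual form of the inequalities of Sobolev and, for $d=2$, of Trudinger
(see~\cite[Sect.~2]{FL}). Our proof of it adapts the frequency splitting of
Chemin and Xu~\cite{CX} and Rumin~\cite{Rum1,Rum2}, which is surveyed
in~\cite[Sect.~2]{Nam}. In those arguments the range of cutoffs at a point is
set by the size of the function. Here it is set by the weight, in the spirit of
Cwikel~\cite{Cwi}. This gives the required inequality directly, so that the
embedding theorem and the subsequent use of H\"older's inequality both drop out.

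Section~\ref{sec:setting} fixes the notation, and Sect.~\ref{sec:preliminary}
contains the eigenvalue estimates. The implicit Euler method and general RK
methods are treated in Sects.~\ref{sec:euler} and~\ref{sec:irk}.
Section~\ref{sec:examples} gives two examples, which are not needed for the
proofs, and Sect.~\ref{sec:conclusion} concludes.

\section{The FE discretization and the RK stage equations}\label{sec:setting}

Take a conforming simplicial mesh of $\Omega$ with $N$ elements $K$ and
$N_{vi}\ge1$ interior vertices, indexed by $j$. Let $\phi_j$ be the linear nodal
basis function of vertex $j$ and $\omega_j$ its support. The extreme patch
volumes are $|\omega_{\min}|$ and $|\omega_{\max}|$, the smallest element volume
is $|K_{\min}|$, and $|\bar K|=|\Omega|/N$. For $\bv\in\R^{N_{vi}}$ put
$v_h=\sum_jv_j\phi_j\in H^1_0(\Omega)$. The symmetric mass and stiffness
matrices are defined by
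\[
 \bv^TM\bv=\int_\Omega v_h^2\dx,\qquad
 \bv^TA\bv=\int_\Omega\nabla v_h\cdot\D\nabla v_h\dx .
\]
Their diagonal parts are $M_D$ and $A_D$. The $j$-th entry of the diagonal
lumped mass matrix $M_{lump}$ may be taken as either the $j$-th row sum of $M$
or $\int_\Omega\phi_j\dx$.

One step of size $\Dt>0$ of an RK method with coefficient matrix
$\Gamma\in\R^{s\times s}$, applied to $M\bu'=-A\bu$, leads to a linear system
for the stages with the matrix
\[
 \A_\Gamma=I_s\otimes M+\Dt\,\Gamma\otimes A .
\]
The implicit Euler method is the case $s=1$, $\Gamma=1$. For a symmetric
positive definite preconditioner $P$ and $\theta\in\R$ we write
\begin{gather*}
 \tM=P^{-\frac12}MP^{-\frac12},\qquad \tA=P^{-\frac12}AP^{-\frac12},\qquad
 E_\theta=\tM+\theta\,\Dt\,\tA,\\
 \tAA_\Gamma=(I_s\otimes P^{-\frac12})\,\A_\Gamma\,(I_s\otimes P^{-\frac12})
 =I_s\otimes\tM+\Dt\,\Gamma\otimes\tA .
\end{gather*}

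The bounds are expressed in the mesh quantities of~\cite{HKL}. Let $\D_K$ be the
mean of $\D$ over $K$, and let $a_K$ be the smallest height of $K$ in the metric
$\D_K^{-1}$. Define
\[
 r|_K=a_K^{-2},\qquad R_j=\frac1{|\omega_j|}\int_{\omega_j}r\dx,\qquad
 R=\max_jR_j,\qquad p=\max\{1,d/2\}.
\]
(In~\cite{HKL}, $r|_K$ is written as $h_{\D^{-1}}^{-2}(h_{\D^{-1}}/a_K)^2$, with
$h_{\D^{-1}}$ the average element size in the metric $\D^{-1}$.) Finally, set
\begin{equation}\label{eq:factors}
\begin{aligned}
 \Psi_E&=\Bigl(\frac1N\sum_K\bigl(|\bar K|/|K|\bigr)^{p-1}\Bigr)^{1/p}, &
 \Psi_\D&=1+\Dt\,\|r\|_{L^p(\Omega)}, && d\ne2,\\
 \Psi_E&=1+\ln\bigl(|\bar K|/|K_{\min}|\bigr), &
 \Psi_\D&=\bigl(1+\Dt\,\|r\|_{L^1(\Omega)}\bigr)(1+\ln\psi_\D), && d=2,
\end{aligned}
\end{equation}
where $\psi_\D\ge1$ is the ratio of the maximum of $1+\Dt\,r$ to its mean over
$\Omega$. The smallest Dirichlet eigenvalue of $-\nabla\cdot(\D\nabla)$ is
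denoted by $\lambda_\D$.

\section{Estimates for the extreme eigenvalues of the mass and stiffness
matrices}\label{sec:preliminary}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$ and $\Omega$,
and $a\sim b$ if $a\lesssim b\lesssim a$. Thus $C$ is independent of the mesh,
$\D$, $\Dt$, and $\Gamma$. The constants of~\cite{HKL} depend on $\Omega$ as
well, through the Sobolev and Poincar\'e constants in~\cite{KHX}.

A \emph{weight} is a positive function $\rho$ that is constant on each element.
We associate with it the diagonal matrix
$W_\rho=\operatorname{diag}\bigl(\int_{\omega_j}\rho\dx\bigr)$.

\begin{lemma}\label{lem:local}
For every weight $\rho$ and every $\bv\in\R^{N_{vi}}$,
\begin{equation}\label{eq:mass}
 \frac{\bv^TW_\rho\bv}{(d+1)(d+2)}\le\int_\Omega\rho\,v_h^2\dx
 \le\frac{\bv^TW_\rho\bv}{d+1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:local}
 M\sim M_D\sim M_{lump}\sim W_1
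 \qquad\text{and}\qquad
 \frac1{d+1}A\le A_D\le W_r\le R\,W_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sum_{j\in K}$ run over the at most $d+1$ interior vertices that belong to
$K$. The standard formula for integrals of products of barycentric coordinates
gives
\[
 \int_Kv_h^2\dx=\frac{|K|}{(d+1)(d+2)}
 \Bigl(\sum_{j\in K}v_j^2+\Bigl(\sum_{j\in K}v_j\Bigr)^2\Bigr).
\]
The last square lies between $0$ and $(d+1)\sum_{j\in K}v_j^2$. Multiplying by
$\rho|_K$ and summing over $K$ proves \eqref{eq:mass}. With $\rho=1$ we get
$M\sim W_1$, hence $M_D\sim W_1$. Also $M_D\le M_{lump}\le W_1/(d+1)$, because
$\phi_j\ge0$, $\sum_j\phi_j\le1$, and $\int_\Omega\phi_j\dx=|\omega_j|/(d+1)$.

On $K$, the vector $\D_K^{1/2}\nabla\phi_j$ is the gradient of a barycentric
coordinate in the variables $\D_K^{-1/2}\bx$. Its length is therefore the
reciprocal of a height of $K$ in the metric $\D_K^{-1}$, and is at most $1/a_K$.
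This gives $A_D\le W_r$, and $W_r\le RW_1$ by the definition of $R$. Finally, by
the Cauchy--Schwarz inequality,
\[
 \bv^TA\bv=\sum_K|K|\,\Bigl|\sum_{j\in K}v_j\D_K^{1/2}\nabla\phi_j\Bigr|^2
 \le(d+1)\,\bv^TA_D\bv . \qedhere
\]
\end{proof}

The next lemma is the main step. Let $\langle f\rangle$ be the mean of $f$ over
$\Omega$, let $\ln_+=\max\{\ln,0\}$, and put
\[
 \bar\rho=\langle\rho^p\rangle^{1/p},\qquad
 \Psi(\rho)=\begin{cases}
  \bar\rho, & d\ne2,\\
  \bar\rho+\langle\rho\ln_+(\rho/\bar\rho)\rangle, & d=2.
 \end{cases}
\]

\begin{lemma}\label{lem:weighted}
For every weight $\rho$ and every $u\in H^1_0(\Omega)$,
\[
 \int_\Omega\rho\,u^2\dx\lesssim\Psi(\rho)\int_\Omega|\nabla u|^2\dx .
\]
\end{lemma}

\begin{proof}
After a translation, $\Omega$ lies in a cube $Q=(0,L)^d$. Extend $u$ by zero and
expand it in the orthonormal sine basis of $L^2(Q)$,
\[
 u=\sum_{k\in\{1,2,\dots\}^d}c_ke_k,\qquad
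 e_k(\bx)=(2/L)^{d/2}\prod_{i=1}^d\sin(\pi k_ix_i/L).
\]
By integration by parts, the numbers $\pi k_ic_k/L$ are the coefficients of
$\partial_iu$ in the orthonormal system in which the $i$-th sine is replaced by
a cosine. Hence
\[
 S:=\sum_k|k|^2c_k^2\le(L/\pi)^2\int_\Omega|\nabla u|^2\dx .
\]

For $\eta>0$ let $u_\eta=\sum_{|k|^2\le\eta}c_ke_k$. At most $d\,m^{d-1}$
indices $k$ have largest entry $m$, and each of them has $|k|\ge m$. So the
Cauchy--Schwarz inequality gives, at every point,
\begin{equation}\label{eq:low}
 u_\eta(\bx)^2\lesssim S\sum_{|k|^2\le\eta}|k|^{-2}\lesssim S\,g(\eta),
 \qquad g(\eta):=\sum_{1\le m\le\sqrt\eta}m^{d-3}.
\end{equation}
For the remainder, Parseval's identity gives
\begin{equation}\label{eq:high}
 \int_0^\infty\!\!\int_Q(u-u_\eta)^2\dx\,\mathrm d\eta
 =\int_0^\infty\sum_{|k|^2>\eta}c_k^2\,\mathrm d\eta=S .
\end{equation}
Since $u^2\le2u_\eta^2+2(u-u_\eta)^2$ and $g$ is nondecreasing, \eqref{eq:low}
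shows that
\[
 u(\bx)^2\lesssim S\,g\bigl(\rho(\bx)/\bar\rho\bigr)+(u-u_\eta)^2(\bx)
 \qquad\text{for }0<\eta<\rho(\bx)/\bar\rho .
\]
Integrate over this range of $\eta$, then over $\bx\in\Omega$, and multiply by
$\bar\rho$. In view of \eqref{eq:high}, the result is
\[
 \int_\Omega\rho\,u^2\dx\lesssim
 S\,\Bigl(\int_\Omega\rho\,g(\rho/\bar\rho)\dx+\bar\rho\Bigr).
\]
The sum $g(\eta)$ is at most $2$ for $d=1$, at most $1+\ln_+\eta$ for $d=2$, and
at most $\eta^{p-1}$ for $d\ge3$. In each case
$\langle\rho\,g(\rho/\bar\rho)\rangle\le2\Psi(\rho)$. Together with
$\bar\rho\le\Psi(\rho)$, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:table}
For each preconditioner $P$ in the table below,
\[
 m_-\lesssim\lmin(\tM),\quad \lmax(\tM)\lesssim m_+,\quad
 a_-\lesssim\lmin(\tA),\quad \lmax(\tA)\lesssim a_+ .
\]
\begin{center}
\begin{tabular}{lcccc}
\toprule
$P$ & $m_-$ & $m_+$ & $a_-$ & $a_+$\\
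\midrule
$I$ & $|\omega_{\min}|$ & $|\omega_{\max}|$ & $d_{\min}/(N\Psi_E)$
    & $\max_j|\omega_j|R_j$\\
$M,\ M_D,\ M_{lump}$ & $1$ & $1$ & $\lambda_\D$ & $R$\\
$M_D+\Dt\,A_D$ & $(1+\Dt\,R)^{-1}$ & $1$ & $d_{\min}/\Psi_\D$ & $1/\Dt$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
The claim is that $m_-P\lesssim M\lesssim m_+P$ and
$a_-P\lesssim A\lesssim a_+P$. The columns $m_-$, $m_+$, and $a_+$ are read off
from \eqref{eq:local}. In the first row, use that $W_1$ and $W_r$ have the
entries $|\omega_j|$ and $|\omega_j|R_j$. In the second, use $P\sim W_1$. In the
third, use $M_D\le P$, $\Dt\,A_D\le P$, and $P\lesssim(1+\Dt\,R)W_1$.

The entry $a_-$ of the second row follows from Rayleigh's principle,
$\lambda_\D M\le A$. For the other two, \eqref{eq:mass} and
Lemma~\ref{lem:weighted} with $u=v_h$ give
\begin{equation}\label{eq:key}
 d_{\min}W_\rho\lesssim\Psi(\rho)\,A\qquad\text{for every weight }\rho .
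\end{equation}
Note that $\Psi(\rho)\le\bar\rho\,(1+\ln(\max\rho/\bar\rho))$ when $d=2$.

If $P=I$, take $\rho|_K=1/|K|$. Then $P\le W_\rho$ and
$(|\bar K|\bar\rho)^p=\frac1N\sum_K(|\bar K|/|K|)^{p-1}$, so that
$\Psi(\rho)\le\Psi_E/|\bar K|\lesssim N\Psi_E$ by \eqref{eq:factors}.

If $P=M_D+\Dt\,A_D$, take $\rho=1+\Dt\,r$. Then $P\lesssim W_\rho$ by
\eqref{eq:local} and $\bar\rho\lesssim1+\Dt\,\|r\|_{L^p(\Omega)}$ by the
triangle inequality, so that $\Psi(\rho)\lesssim\Psi_\D$ by \eqref{eq:factors}.
\end{proof}

\begin{remark}\label{rem:2d}
For $d=2$ and $\rho|_K=1/|K|$ we have exactly $\Psi(\rho)=\Psi_E^*/|\bar K|$,
where
\[
 \Psi_E^*=1+\frac1N\sum_K\ln_+\frac{|\bar K|}{|K|}\le\Psi_E .
\]
Hence $\Psi_E^*$ may replace $\Psi_E$ in Lemma~\ref{lem:table} and in all the
bounds below.
\end{remark}

\section{Conditioning of the implicit Euler method}\label{sec:euler}

The preconditioned Euler matrix is $E_1=P^{-\frac12}(M+\Dt\,A)P^{-\frac12}$. Let
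$\kappa=\lmax/\lmin$.

\begin{theorem}[{cf.\ \cite[Theorems 4.1--4.3]{HKL}}]\label{thm:euler}
For every conforming simplicial mesh and every $\Dt>0$,
\begin{align}
 \kappa(E_1)&\lesssim
 \frac{\max_j|\omega_j|\,(1+\Dt\,R_j)}
      {|\omega_{\min}|+\Dt\,d_{\min}N^{-1}\Psi_E^{-1}}
 &&\text{if }P=I,\label{eq:euler:1}\\
 \kappa(E_1)&\lesssim\frac{1+\Dt\,R}{1+\Dt\,\lambda_\D}
 &&\text{if }P=M,\ M_D,\text{ or }M_{lump},\label{eq:euler:2}\\
 \kappa(E_1)&\lesssim
 \Bigl(\frac1{1+\Dt\,R}+\frac{\Dt\,d_{\min}}{\Psi_\D}\Bigr)^{-1}
 &&\text{if }P=M_D+\Dt\,A_D.\label{eq:euler:3}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:table},
$(m_-+\Dt\,a_-)I\lesssim E_1\lesssim(m_++\Dt\,a_+)I$. Insert the three rows of
the table. In the first row, each of $m_+$ and $\Dt\,a_+$ is at most the
numerator of \eqref{eq:euler:1}.
\end{proof}

\begin{remark}\label{rem:misprint}
Bounds \eqref{eq:euler:1} and \eqref{eq:euler:2} are Theorems 4.1 and 4.2
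of~\cite{HKL}. Theorem~4.3 there has $d_{\min}/\Psi_\D$ where
\eqref{eq:euler:3} has $\Dt\,d_{\min}/\Psi_\D$. This is evidently a misprint,
since both the lemmas of~\cite{HKL} and its discussion of the limit
$\Dt\to\infty$ correspond to \eqref{eq:euler:3}. For $\Dt\ge1$ the printed bound
follows from \eqref{eq:euler:3}. For small $\Dt$ it fails in general
(Example~\ref{ex:misprint}).
\end{remark}

\section{Conditioning of general implicit RK methods}\label{sec:irk}

For a real matrix $U$ with positive definite symmetric part, the conditioning is
measured in~\cite{HKL} by
\[
 \tilde\kappa(U)=\frac{\sigma_{\max}(U)}{\lmin((U+U^T)/2)},
\]
where $\sigma_{\max}$ is the largest singular value. This is the quantity in the
residual estimate of Eisenstat, Elman, and Schultz~\cite{EES}, and it equals
$\kappa(U)$ if $U$ is symmetric.

\subsection{Simultaneous solution}

\begin{theorem}[{cf.\ \cite[Theorem 5.1]{HKL}}]\label{thm:simultaneous}
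Let $P$ be symmetric positive definite, let $\Gamma\in\R^{s\times s}$, and put
$\sigma=\sigma_{\max}(\Gamma)$ and $\gamma=\lmin((\Gamma+\Gamma^T)/2)$. Let
$\lambda_*=\lmin(\tA)$ if $\gamma\ge0$ and $\lambda_*=\lmax(\tA)$ if $\gamma<0$.
Assume that
\begin{equation}\label{eq:step}
 \lmin(\tM)+\Dt\,\gamma\,\lambda_*>0,
\end{equation}
which holds for every $\Dt>0$ if $\gamma\ge0$. Then the symmetric part of
$\tAA_\Gamma$ is positive definite and
\begin{equation}\label{eq:rk}
 \tilde\kappa(\tAA_\Gamma)\le\frac{\lmax(E_\sigma)}{\lmin(E_\gamma)}
 \le\frac{\lmax(\tM)+\Dt\,\sigma\,\lmax(\tA)}
         {\lmin(\tM)+\Dt\,\gamma\,\lambda_*}.
\end{equation}
\end{theorem}

\begin{proof}
Arrange the $s$ blocks of a vector as the rows of a matrix $X$, and let
$(\cdot,\cdot)$ be the Frobenius inner product. With $B=\tA^{1/2}$,
\[
 (Y,\tAA_\Gamma X)=(Y,X\tM)+\Dt\,(YB,\Gamma XB).
\]
Apply $x^T\Gamma x\ge\gamma|x|^2$ and $2y^T\Gamma x\le\sigma(|x|^2+|y|^2)$ to
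the columns of $XB$ and $YB$. Since also $2(Y,X\tM)\le(X,X\tM)+(Y,Y\tM)$, we get
\[
 (X,\tAA_\Gamma X)\ge(X,XE_\gamma),\qquad
 2\,(Y,\tAA_\Gamma X)\le(X,XE_\sigma)+(Y,YE_\sigma).
\]
Taking $X$ and $Y$ of norm one shows that the symmetric part of $\tAA_\Gamma$ is
at least $\lmin(E_\gamma)I$ and that
$\sigma_{\max}(\tAA_\Gamma)\le\lmax(E_\sigma)$. The claims now follow from
$\gamma\tA\ge\gamma\lambda_*I$, $\sigma\tA\le\sigma\lmax(\tA)I$, and
\eqref{eq:step}.
\end{proof}

\begin{remark}\label{rem:rk}
The outer inequality in \eqref{eq:rk} comprises both cases of Theorem~5.1
of~\cite{HKL}. For $\gamma\ge0$ and the preconditioners of
Lemma~\ref{lem:table}, it gives the mesh-dependent bounds
\[
 \tilde\kappa(\tAA_\Gamma)\lesssim
 \frac{m_++\Dt\,\sigma\,a_+}{m_-+\Dt\,\gamma\,a_-}.
\]
For $\gamma>0$ the middle term also gives a direct comparison with an Euler step
of size $\gamma\Dt$. Indeed $E_\sigma\le(\sigma/\gamma)E_\gamma$, and so
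$\tilde\kappa(\tAA_\Gamma)\le(\sigma/\gamma)\,\kappa(E_\gamma)$.
\end{remark}

\subsection{Successive solution and diagonally implicit methods}

As in~\cite{HKL}, we use the transformation of Butcher~\cite{But} and
Bickart~\cite{Bic}. For an eigenvalue $z=\alpha+i\beta$ of $\Gamma$, put
\[
 G_z=[\,\alpha\,]\quad\text{if }\beta=0,\qquad
 G_z=\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}
 \quad\text{if }\beta\ne0 .
\]

\begin{theorem}[{cf.\ \cite[Theorem 5.2]{HKL}}]\label{thm:successive}
Suppose that every eigenvalue $z$ of $\Gamma$ has $\operatorname{Re}z\ge0$. Then
the real Jordan form of $\Gamma$ reduces the stage equations to a sequence of
systems with the matrices $\A_{G_z}$, that is, $M+z\,\Dt\,A$ for real $z$ and
$I_2\otimes M+\Dt\,G_z\otimes A$ otherwise. For every symmetric positive
definite $P$ and every $\Dt>0$,
\[
 \tilde\kappa(\tAA_{G_z})\le
 \frac{\lmax(\tM)+\Dt\,|z|\,\lmax(\tA)}
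      {\lmin(\tM)+\Dt\,(\operatorname{Re}z)\,\lmin(\tA)} .
\]
\end{theorem}

\begin{proof}
The real Jordan form $J=T^{-1}\Gamma T$ is block upper triangular with diagonal
blocks $G_z$. Hence $(T^{-1}\otimes I)\A_\Gamma(T\otimes I)=\A_J$ is block upper
triangular with diagonal blocks $\A_{G_z}$, and back substitution gives the
reduction. Since $G_z^TG_z=|z|^2I$ and $G_z+G_z^T=2(\operatorname{Re}z)I$,
Theorem~\ref{thm:simultaneous} applies to $G_z$ with $\sigma=|z|$ and
$\gamma=\operatorname{Re}z\ge0$.
\end{proof}

For a diagonally implicit method, $\A_\Gamma$ is already block triangular, and
the same conclusion holds with no transformation.

\section{Examples}\label{sec:examples}

\begin{example}[the factor $\Dt$ in \eqref{eq:euler:3} is necessary]
\label{ex:misprint}
Let $\Omega=(0,1)$, $\D=1$, and $P=M_D+\Dt\,A_D$. For even $n\ge2$ put
$\varepsilon=n^{-2}$ and $\Dt=\varepsilon^2$. Divide $[0,\varepsilon]$ into $n$
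equal elements and add the element $[\varepsilon,1]$. Then
\[
 \Psi_\D=1+\varepsilon^2\Bigl(\frac{n^2}{\varepsilon}
 +\frac1{1-\varepsilon}\Bigr)\le3,
\]
so the bound printed in~\cite{HKL} would keep $\kappa(E_1)$ bounded as
$n\to\infty$. Let $v_h$ be the symmetric hat function of height one supported on
$[0,\varepsilon]$. Then $\bv^TM\bv=\varepsilon/3$ and
$\Dt\,\bv^TA\bv=4\varepsilon$. Wherever $v_j\ne0$ we have
$|\omega_j|=2\varepsilon/n$ and $A_{jj}=2n/\varepsilon$. Thus \eqref{eq:mass}
gives $|\bv|^2\ge n/3$, and $\bv^TP\bv\ge2\varepsilon n^2/3$. It follows that
$\lmin(E_1)\le13/(2n^2)$. As $E_1$ has unit diagonal, $\lmax(E_1)\ge1$ and
\[
 \kappa(E_1)\ge\tfrac2{13}\,n^2 .
\]
Bound \eqref{eq:euler:3} has the right order here, since $\Dt\,R=n^2$.
\end{example}

\begin{example}[graded meshes in two dimensions]\label{ex:graded}
Let $\Omega=(0,1)^2$ and $\nu>1$. Place grid lines at $(i/n)^\nu$,
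$i=0,\dots,n$, in both directions, and cut each rectangle into two triangles.
Then $N=2n^2$ and $\Psi_E=1+2(\nu-1)\ln n$. The $i$-th grid interval has length
at least $(i/n)^{\nu-1}/n$, so the triangles of the rectangle $(i,l)$ satisfy
\[
 \ln_+\frac{|\bar K|}{|K|}\le(\nu-1)\Bigl(\ln\frac ni+\ln\frac nl\Bigr).
\]
Since $\sum_{i=1}^n\ln(n/i)\le n$, we obtain $\Psi_E^*\le2\nu-1$. By
Remark~\ref{rem:2d}, $d_{\min}/(\nu N)\lesssim\lmin(A)$, without the logarithmic
loss caused by $\Psi_E$.
\end{example}

\section{Conclusions}\label{sec:conclusion}

For linear elements with Dirichlet boundary conditions, the conditioning bounds
of~\cite{HKL}, with the correction in Remark~\ref{rem:misprint}, follow from the
local comparisons \eqref{eq:local} and the single global inequality
\eqref{eq:key}. The two nonuniformity factors $\Psi_E$ and $\Psi_\D$ arise from
one functional $\Psi$, evaluated at the weights $1/|K|$ and $1+\Dt\,a_K^{-2}$.
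Proving the weighted inequality directly by a sine series removes the embedding
theorems, the auxiliary H\"older weights, and the choice of an exponent from the
earlier proof, and it gives a sharper factor in two dimensions. General RK
methods need no further information about the mesh, because \eqref{eq:rk}
compares them with two Euler-type matrices whenever \eqref{eq:step} holds.

\end{document}
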